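# The Price of Forward Unlocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled Greedy Learning (DGL) trains the $J$ modules of a network on local losses. Its asynchronous version joins them by replay buffers, so that no module waits for another. We ask whether such a chain can keep a speed-up linear in $J$, measured by the rate at which distinct samples reach the last module. It nearly can. We give a protocol with four buffer cells per module and no backward signal whose speed-up is $J^{1-o(1)}$ for every delay distribution of finite variance, and $J/\mathrm{polylog}\,J$ given slightly more than two moments. For heavier power-law delays it attains the same exponent as a clairvoyant central scheduler. Re-sending evicted samples is essential: without it the loss can be a factor $J^{1-o(1)}$. A logarithmic loss is unavoidable. For exponential delays, the smallest buffer that permits a linear speed-up has size $\Theta(\log J)$, whereas the replay rule published with DGL needs $\Theta(J^2)$.

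## 1 Introduction

Back-propagation makes the modules of a network wait for one another. Jaderberg et al. (2017) distinguish backward, update and forward locking. The last is the most restrictive: a module cannot run until its predecessor has produced an input.

Belilovsky, Eickenberg and Oyallon (2020) remove the first two locks by giving each module its own loss. To remove the third, they place a replay buffer between adjacent modules, and a module that finds nothing new reuses an old activation. They report that this works well on five layers. Their convergence analysis covers only the synchronous algorithm, as does that of the extended version (Belilovsky et al., 2021). Recent applications of local learning to language models still retain forward locking (Moon et al., 2026).

The difficulty appears with depth. When a module stalls, its predecessor is not told, and overwrites samples that were never read. These samples are lost to every later module. All $J$ workers stay busy, but the deep ones may be training on very few distinct samples.

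We determine how much of this loss is necessary. The main idea is to use replay as a repetition code. Several copies of a sample travel through the network at different speeds, so that one stall cannot destroy them all, and the survivors regenerate the others. Nesting this construction protects against stalls of every length while each buffer holds only four activations.

Sec. 2 defines the model and two protocols. Sec. 3 gives the general upper and lower bounds and their meaning for training. Sec. 4 compares protocols, including the published one, under exponential and power-law delays. All proofs are in the Appendix.

## 2 Forward-Unlocked Greedy Learning

### 2.1 Preliminaries

Module $j\in\{1,\dots,J\}$ can act at a random set of times $\Pi_j$, its *ticks*. It writes to a buffer $B_j$ with $M$ cells. A cell holds the activation of one sample, with its label and a name. A "sample" may be a mini-batch.

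At a tick, module $j$ may *process* one sample. It reads one cell of $B_{j-1}$, computes its output and local gradient, and may write the output over one cell of $B_j$. Module 1 reads the next element of an i.i.d. stream instead.

**Assumption 1 (Independent delays).** The clocks $\Pi_j$ are independent of each other and of the data. Each consists of the partial sums of i.i.d. copies of a positive random variable $X$ with mean 1 and no atoms.

When $X$ is exponential, the modules act in a uniformly random order. This is the delay model of Asynchronous DGL with equal speeds (Belilovsky et al., 2020, Alg. 2).

A *protocol* decides what is read and written. It may use the time of day, counters and independent randomness. It does not look at the values of the data, and it cannot change the clocks. A general protocol may know every clock in advance. We consider two restrictions.

- A protocol is **unlocked** if, for every $j$, the decisions of modules $1,\dots,j$ do not depend on $\Pi_{j+1},\dots,\Pi_J$.
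- A protocol is **single-visit** if the times at which a given buffer holds a given sample form an interval. An evicted sample is then never sent again.

Let $N_j(T)$ count the distinct samples that module $j$ processes by time $T$. The **fresh rate** is
$$\rho_J=\limsup_{T\to\infty}\ \mathbb E N_J(T)/T\ \le 1 .$$
One worker performing one module step per unit time has rate $1/J$, so the speed-up is $J\rho_J$.

### 2.2 Paced Replay

For light-tailed delays it suffices to space the samples evenly. The parameters are a spacing $d$ and a lag $c$. Each module shows its counter to its successor.

> **Algorithm 1: Paced replay, module $j$**
>
> Set $n=1$. At a tick at time $t$, proceed only if $t\ge nd+cj$ and, for $j>1$, the counter of module $j-1$ exceeds $n$.
>
> 1. If sample $n$ is available, process it and write it to cell $n \bmod M$.
> 2. Increase $n$ by one.

### 2.3 Braided Replay

The second protocol follows a fixed timetable. Time is cut into slots of length $\tau$. *Position* $p$ of module $j$ is slot number $p+j$. The timetable assigns at most one sample name to each position of each module.

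> **Algorithm 2: Braided replay, module $j$, with $M=4$**
>
> At the first tick in slot $s$, look up the name $n$ assigned to that slot, if there is one.
>
> 1. If $j=1$, draw a new sample and name it $n$. Otherwise look for $n$ in $B_{j-1}$.
> 2. If the sample is available, process it and write it to cell $s\bmod 4$.

An entry remains in its buffer throughout the next three slots. A sample can therefore move from position $p$ of one module to position $p$, $p+1$ or $p+2$ of the next.

**Routes.** Fix $k\ge1$ and integers $q_1,\dots,q_{k+1}\ge2$. Put
$$L_0=1,\qquad L_i=q_1\cdots q_i,\qquad K=256^k,\qquad w=2k+2,\qquad H=2wK^3 .$$
The *stations* of level $i$ are the 16 numbers $aL_i/16$ with $0\le a\le15$. A *level-$i$ strand* is a function $\psi_i$ on $[0,\infty)$ that vanishes at 0, equals a station at each multiple of $L_i$, and is affine in between. A *route* is a sequence
$$u(\ell)=\lfloor\psi_1(\ell)+\dots+\psi_k(\ell)\rfloor,\qquad \ell=0,1,\dots$$
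Let $U_\ell$ be the set of values that routes take at $\ell$. Then $U_0=\{0\}$, $|U_\ell|\le K$ and $U_\ell\subset[0,2L_k)$. Every route satisfies $|u(\ell+1)-u(\ell)|\le k$.

**Timetable.** Group modules $2,3,\dots$ into *stages* $\ell=0,1,\dots$ of $H$ modules each. Group positions into *frames* of $4K$. For $u\in U_\ell$, with rank $\mathrm{rk}_\ell(u)\in\{0,\dots,K-1\}$ in that set, define
$$P_\ell(n,u)=4K\big(n+u+(k+1)\ell\big)+2K(\ell\bmod 2)+2\,\mathrm{rk}_\ell(u).$$

- Module 1 assigns position $P_0(n,0)$ to $n$.
- Every module of stage $\ell$ assigns to $n$ the even positions $P_\ell(n,u)$ for $u\in U_\ell$ and $P_{\ell+1}(n,u')$ for $u'\in U_{\ell+1}$.
- Each pair $(u,u')\in U_\ell\times U_{\ell+1}$ with $|u-u'|\le k$ gets its own run of $2wK$ consecutive modules in stage $\ell$. Write $P=P_\ell(n,u)$ and $P'=P_{\ell+1}(n,u')$. Successive modules of the run assign to $n$ the odd positions $P+1,P+3,\dots,P'-1$, one each.

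The run is long enough because $0<P'-P<4Kw$. No position is assigned twice. An even position determines the parity of $\ell$, the rank of $u$, and then $n$. The odd positions of a module serve a single pair, and different names use different translates by multiples of $4K$.

Each sample thus attempts every route. A route has many ways to avoid a stall, yet all routes together use only $K$ offsets at each stage.

### 2.4 Parameter Updates

In Algorithm 1, a module takes one gradient step after each sample it processes.

In Algorithm 2, we cut the names into consecutive groups of $3L_k$ and use every other group. A module holds its parameters fixed while it serves a group, and accumulates one gradient per distinct name. It applies their average before it serves the next group. This needs one bit of bookkeeping per name in the current group, and it halves the fresh rate.

## 3 Theoretical Analysis

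The delays enter through three functions:
$$g(r)=\sup_{t\ge0}\Pr\big(\Pi_j\cap[t,t+r)=\emptyset\big),\qquad G(r)=\mathbb E(X-r)_+,$$
$$\Lambda(x)=\max\Big\{1,\ \max\{rG(r):r\ge0,\ G(r)\ge1/x\}\Big\}.$$
Roughly one module in $1/G(r)$ is stalled throughout a given period of length $r$. So $rG(r)$ compares the length of a stall with the number of buffers available to absorb it.

**Lemma 3.1.**

1. There is $A\ge1$, depending on the law of $X$, such that $g(r)\le AG(r/2)$ for all $r\ge2$.
2. As $t\to\infty$, the probability that $[t,t+r]$ contains no tick tends to $G(r)$, uniformly in $r$. For fixed $r$, its expected number of ticks tends to $r$.

The core of the analysis is a survival estimate for Algorithm 2.

**Proposition 3.2.** Suppose that $q_1\ge\max(K,2^{41})$, that $q_i\le q_{i+1}\le q_i^2$ for $1\le i\le k$, that $J\le L_{k+1}$, and that
$$K^5L_i\,g(\tau L_i)\le q_{i+1}^{-2}\qquad(0\le i\le k).\tag{1}$$
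Then each sample $n\ge wL_k$ reaches module $J$ with probability at least $1/2$. In particular, $\rho_J\ge1/(8K\tau)$.

Choosing the scales gives our main result. The law of $X$ is fixed as $J$ grows.

**Theorem 3.3.** Let $0<\varepsilon<1$ and let $J$ be sufficiently large.

**(a)** For every delay law satisfying Assumption 1, braided replay, which is unlocked and uses $M=4$, achieves
$$\rho_J\ \ge\ \frac{J^{-\varepsilon}}{\Lambda(J^{1+\varepsilon})}.$$
If $X$ has finite variance, its speed-up is $J^{1-o(1)}$.

**(b)** If $\mathbb EX^{2+\delta}<\infty$ for some $0<\delta\le1$, it achieves $\rho_J\ge(\ln J)^{-O(1/\delta)}$.

**(c)** If $\mathbb EX^{1+\delta}<\infty$ for some $\delta>0$, then every protocol, even one that knows all clocks in advance, satisfies
$$\rho_J\ \le\ \frac{5M\ln^2J}{\Lambda(J^{1-\varepsilon})}.$$

The same function therefore governs the chain with no backward signal and the chain under central control. The next result shows that unlocking still has a cost, and that samples must be re-sent to keep it small.

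**Theorem 3.4.** Consider an unlocked protocol with $\rho_J>0$.

**(a)** If the hazard rate of $X$ is at most $\lambda$, then $\rho_J\le(1+o(1))\,\lambda M/\ln J$, uniformly in $M$ and in the protocol.

**(b)** If the protocol is single-visit, then $(J-1)\,G(M/\rho_J)\le\ln(1/\rho_J)$.

Finally we connect the fresh rate to learning, in both directions.

**Proposition 3.5.**

**(a)** With the updates of Sec. 2.4, Algorithms 1 and 2 compute exactly the iterates of Synchronous DGL on thinned mini-batches. At step $t$, module $j$ uses a set $\mathcal B^t_j$ of new samples, and skips the step if this set is empty. The sets $\mathcal B_1^t\supseteq\dots\supseteq\mathcal B_J^t$ depend only on the clocks. Their size is at most 1 for Algorithm 1, and at most $3J$ for Algorithm 2 with the parameters of Theorem 3.3.

**(b)** There is a one-parameter least-squares problem for module $J$ on which every protocol and every update rule has expected excess risk at least $1/\big(6(\mathbb EN_J(T)+2)\big)$ at time $T$.

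By (a), the new protocols introduce no stale gradients and never take two steps on the same sample. Their convergence is a question about the synchronous algorithm. By (b), no update rule can compensate in general for a low fresh rate.

## 4 Comparison of Protocols

### 4.1 Exponential Delays

Let $\rho^*(J,M)$ be the supremum of $\rho_J$ over unlocked protocols.

**Theorem 4.1.** For exponential $X$, as $J\to\infty$ and uniformly in $M$,
$$(1-o(1))\,\frac{M}{\ln J}\big(1-J^{-1/M}\big)\ \le\ \rho^*(J,M)\ \le\ (1+o(1))\min\Big\{1,\frac M{\ln J}\Big\}.$$
Paced replay achieves the lower bound.

The two sides agree asymptotically when $M/\ln J$ tends to $0$ or to $\infty$. In between, they differ by at most a factor $e/(e-1)+o(1)$.

**Comparison to Asynchronous DGL.** In the rule of Belilovsky et al. (2020), a module processes a sample at every tick. It selects the entry that has been read least often, taking the newest in case of a tie. Its output replaces the oldest entry of its own buffer, with a read count of zero.

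**Theorem 4.2.** For exponential $X$, let $p_M=\binom{2M}{M}4^{-M}$. There is an absolute constant $C$ such that this rule satisfies
$$e^{-2J/\sqrt M}\ \le\ (1-p_M)^{J-1}\ \le\ \rho_J\ \le\ \frac{C}{\sqrt{\ln(2+J/\sqrt M)}}.$$

The published rule therefore has a linear speed-up if and only if $M=\Omega(J^2)$, while the optimal threshold is $M=\Omega(\log J)$. For $J=5$ and $M=50$, the theorem gives $\rho_J\ge0.71$. This is consistent with the good results reported at that size.

### 4.2 Power-Law Delays

Let $\Pr(X>x)=(1+x/(\alpha-1))^{-\alpha}$ with $\alpha>1$. The hazard rate is bounded, $G(r)\asymp r^{1-\alpha}$ for large $r$, and $\Lambda(x)\asymp\max\{1,x^{(2-\alpha)/(\alpha-1)}\}$. For fixed $M\ge4$, Theorems 3.3 and 3.4 give the following optimal fresh rates.

| Protocols | $\alpha>2$ | $1<\alpha\le2$ |
|---|---|---|
| All, including clairvoyant | $J^{-o(1)}$ | $J^{1-1/(\alpha-1)+o(1)}$ |
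| Unlocked | $(\ln J)^{-\Theta(1)}$ | $J^{1-1/(\alpha-1)+o(1)}$ |
| Unlocked and single-visit | $\le J^{-1/(\alpha-1)+o(1)}$ | $\le J^{-1/(\alpha-1)+o(1)}$ |

At $\alpha=2$, an unlocked protocol that never re-sends has speed-up $O(\log J)$. Braided replay has speed-up $J^{1-o(1)}$.

## 5 Related work

Synthetic gradients (Jaderberg et al., 2017) and delayed gradients (Huo et al., 2018) relax locking but keep a backward signal. The model and the use of replay for forward unlocking are due to Belilovsky et al. (2020). Belilovsky et al. (2021) compress the buffer entries. Data echoing (Choi et al., 2019; Agarwal et al., 2020) studies the benefit of reusing samples at a single slow link. We know of no earlier analysis of how the losses of asynchronous DGL accumulate with depth.

The closest mathematical results concern line networks. Logarithmic costs of bounded processing are known for cascades of memoryless channels (Niesen et al., 2007; Yang et al., 2019). Theorem 4.1 is an analogue for asynchronous modules, and its achievability proof is an exponential-moment queueing bound in the style of Kingman (1964). Network coding can work with very small buffers by mixing packets (Haeupler and Médard, 2011). It does not apply directly here, because each module applies a nonlinear map to individual samples. Martin (2002) proves that long tandem queues with finite buffers keep a positive throughput under a condition slightly stronger than finite variance. Those queues use blocking, which is a backward signal.

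Nested redundancy and the multiscale analysis of faults go back to Gács (1986), and Ling and Scarlett (2022) use recursive repetition for relaying over many hops. We borrow this general method. What Theorem 3.3 adds is a construction that only copies samples, has four cells per relay, tolerates stalls of unbounded length, and attains the clairvoyant exponent.

## 6 Conclusion

Under independent delays of finite variance, forward unlocking is compatible with a nearly linear speed-up and constant buffers. For power-law delays this requires re-sending samples, so replay is a necessary part of the solution.

The results have limits. The constants in braided replay are far too large for practical use, and we report no experiments. Our protocols use a shared time of day, and our lower bounds assume that a cell holds one sample. We have not determined the power of the logarithm in Theorem 3.3(b), or the true rate of decay in Theorem 4.2.

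## A Proofs

### A.1 Proof of Lemma 3.1

Let $S_0=0,S_1,\dots$ be the partial sums, and put $A=\sum_{n\ge0}\Pr(S_n\le1)<\infty$. By the renewal property, any interval of length 1 contains at most $A$ of them in expectation.

If $[t,t+r)$ has no tick, the last $S_n\le t$ is followed by a gap of at least $t+r-S_n$. Splitting according to the integer part of $t-S_n$ gives
$$g(r)\le A\sum_{i\ge0}\Pr(X\ge r+i)\le AG(r-1)\le AG(r/2).$$

For a non-lattice renewal process of mean 1, the residual waiting time converges in law to the distribution with tail $G$, and the expected number of renewals in $[t,t+r]$ tends to $r$ (Feller, Vol. II, Ch. XI). The first convergence is uniform in $r$ because $G$ is continuous. ∎

### A.2 Proof of Proposition 3.2

Add fictitious modules so that there are exactly $L_{k+1}$ stages. We use $w\le K^{1/4}$ and $K\ge256$ throughout. For a module $j$ in stage $\ell$, let the *coordinate* $v\in\mathbb R$ denote the time $\big(4K(v+(k+1)\ell)+j\big)\tau$. One unit of coordinate is one frame.

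**Step 1: sites.** For an integer $v$, call the site $(\ell,v)$ *open* if every module of stage $\ell$ ticks in each of its $4Kw$ slots with coordinates in $[v,v+w)$. Otherwise call it *closed*.

Suppose that module 1 draws sample $n$, and that some route $u$ has all its sites $(\ell,n+u(\ell))$ open. Then every module processes the sample. Indeed, it enters stage $\ell$ at position $P=P_\ell(n,u(\ell))$ and stays there until the run of the pair $(u(\ell),u(\ell+1))$. It follows the odd positions of that run to $P'=P_{\ell+1}(n,u(\ell+1))$, and stays there until the stage ends. All these positions lie in the $w$ frames of the site.

**Step 2: blocks.** A *level-$i$ block* is a range of stages $[tL_i,(t+1)L_i)$ together with an affine function $\Psi$ on it. A level-0 block is a single stage $\ell$. It is *bad* if the site $(\ell,\lfloor\Psi(\ell)\rfloor)$ is closed.

For $i\ge1$, a *segment* of the block is one of the 256 affine functions $\psi$ joining a level-$i$ station at $tL_i$ to one at $(t+1)L_i$. Its *sub-blocks* are the $q_i$ level-$(i-1)$ blocks obtained by cutting the range into equal parts and using the function $\Psi+\psi$. A segment is bad if one of its sub-blocks is bad. The block is bad if more than 64 of its segments are bad. Anything not bad is *good*.

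The *window* of the block, for a module in stage $\ell$, is the coordinate interval
$$[\Psi(\ell)-wL_i,\ \Psi(\ell)+wL_i).$$
It contains the windows of the sub-blocks, since $0\le\psi<L_i$ and $L_i+wL_{i-1}\le wL_i$. By induction, whether a block is bad depends only on the ticks in its windows.

Let $a_i$ be the supremum of the probability that a level-$i$ block is bad. The supremum is over all blocks, and over all ways of starting the clocks independently at deterministic times no later than the beginning of their windows.

**Step 3: $a_i\le q_{i+1}^{-2}$ for $0\le i\le k$.** A union bound and (1) give
$$a_0\le4KwH\,g(\tau)\le K^5g(\tau)\le q_1^{-2}.$$

Let $i\ge1$. Call two sub-blocks *close* if they have the same range and their segments differ by less than $L_i/64$ at its first stage. At that stage the segments take the values
$$\tfrac{L_i}{16}\big((1-x)a+xa'\big),\qquad 0\le a,a'\le15,$$
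for some $x\in[0,1)$. If $x\le1/2$, changing $a$ moves the value by at least $L_i/32$. An open interval of length $L_i/32$ then contains the value of at most one segment for each $a'$. If $x>1/2$, exchange the roles of $a$ and $a'$. Hence at most 16 segments have a sub-block close to a given sub-block.

A bad block has at least 65 bad segments. Choose one bad sub-block in each. Repeatedly keep one of these and discard those close to it. This yields five bad sub-blocks, no two of them close.

Consider two sub-blocks that have the same range and are not close. Segments have slope less than 1 in absolute value. The windows of the two sub-blocks therefore occur in the same order at every module, and are separated by a gap of at least
$$L_i/64-(2+2w)L_{i-1}\ \ge\ L_i/128.$$
Here we used $q_i\ge256(w+1)$, which follows from $q_i\ge\max(K,2^{41})$.

Cut each window of the level-$i$ block into $512w$ pieces of length $L_i/256$. Each piece lasts a time of at least $\tau L_i$. Let $E$ be the event that every piece of every module contains a tick. By (1),
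$$\Pr(E^c)\le512w\,HL_i\,g(\tau L_i)\le\tfrac12K^5L_i\,g(\tau L_i)\le\tfrac12q_{i+1}^{-2}.$$
Each gap above contains a whole piece, so on $E$ it contains a tick.

Now fix five sub-blocks, no two close. We claim that the probability that all five are bad and all gaps between their windows contain ticks is at most $a_{i-1}^5$. Different ranges involve disjoint sets of modules, so the probability factors over ranges. Within one range, take the sub-blocks in time order. The first is bad with probability at most $a_{i-1}$. For each later one, condition on every clock up to its first tick after the preceding window. This determines the earlier events, and also whether that tick falls in the gap. If it does for every module, the clocks restart independently before the next window. The conditional probability that the next sub-block is bad is then at most $a_{i-1}$. This proves the claim.

There are $256q_i$ sub-blocks. Using $a_{i-1}\le q_i^{-2}$, $q_i\ge2^{41}$ and $q_{i+1}\le q_i^2$, we obtain
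$$a_i\le\tfrac12q_{i+1}^{-2}+(256\,q_ia_{i-1})^5\le\tfrac12q_{i+1}^{-2}+2^{40}q_i^{-5}\le q_{i+1}^{-2}.$$

**Step 4: choosing a route.** Fix $n\ge wL_k$, so that all windows below begin after time 0. Consider three events.

1. Module 1 ticks in the slot assigned to $n$. This fails with probability at most $g(\tau)\le q_1^{-2}$.
2. All $q_{k+1}$ level-$k$ blocks with $\Psi\equiv n$ are good. This fails with probability at most $1/q_{k+1}$.
3. For every $i$ and all strands $\psi_i,\dots,\psi_k$, the first segment of $\psi_i$ is good in the first level-$i$ block with $\Psi=n+\sum_{l>i}\psi_l$.

In the third event there are $16^{k-i+1}$ cases for each $i$, because strands start at 0. Each case fails with probability at most $q_ia_{i-1}\le1/q_1$. The total is at most $2\cdot16^k/q_1\le1/8$. So all three events hold with probability at least $1/2$.

On these events we choose $\psi_k,\dots,\psi_1$ in that order. Suppose that all level-$i$ blocks along $\Psi=n+\sum_{l>i}\psi_l$ are good. For $i=k$ this is the second event. Note that $\Psi$ is affine on each such block.

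Call a station at a multiple of $L_i$ *viable* if a chain of good segments leads from it to the end, $L_{k+1}$. All 16 stations at the end are viable. Suppose at least 9 are viable at the right end of a block. Each non-viable station at its left end then starts at least 9 bad segments. The block has at most 64 bad segments, so at most 7 of these stations are non-viable, and again at least 9 are viable.

By backward induction, some station at $L_i$ is viable. The segment from 0 to it is good by the third event. This gives a strand $\psi_i$ such that all level-$(i-1)$ blocks along $\Psi+\psi_i$ are good. After $\psi_1$ is chosen, all sites of the route are open, and Step 1 applies.

One sample is scheduled per frame of duration $4K\tau$, and its travel time is bounded. Hence $\rho_J\ge1/(8K\tau)$. ∎

### A.3 Proof of Theorem 3.3

**(a)** Write $\Lambda=\Lambda(J^{1+\varepsilon})$. By definition, $G(r)\le\max\{J^{-1-\varepsilon},\Lambda/r\}$ for every $r>0$. Take
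$$k=\lceil4/\varepsilon\rceil,\qquad q_1=\dots=q_{k+1}=q=\lceil J^{1/(k+1)}\rceil,\qquad\tau=2AK^5q^2\Lambda .$$
By Lemma 3.1, for $0\le i\le k$,
$$K^5L_i\,g(\tau L_i)\le\max\{AK^5q^kJ^{-1-\varepsilon},\ q^{-2}\}.$$
For large $J$ the right side equals $q^{-2}$, because $q^{k+2}=O(J^{1+\varepsilon/4})$ and $K$ is a constant. The other hypotheses of Proposition 3.2 also hold for large $J$. Therefore
$$\rho_J\ge\frac1{16AK^6q^2\Lambda}\ge\frac{J^{-\varepsilon}}{\Lambda}.$$
If $\mathbb EX^2<\infty$, then $rG(r)\le\mathbb EX^2/4$, so $\Lambda$ is bounded. Since $\varepsilon$ is arbitrary, the speed-up is $J^{1-o(1)}$.

**(b)** Here $G(r)\le r^{-1-\delta}\,\mathbb EX^{2+\delta}$. So there is $C\ge2$ with $g(r)\le Cr^{-1-\delta}$ for $r\ge2$. Take
$$k_0=\Big\lceil\frac{\ln\ln J}{\ln(1+\delta/4)}\Big\rceil,\qquad q_1=256^{k_0},\qquad q_{i+1}=\lceil q_i^{1+\delta/4}\rceil,\qquad\tau=Cq_1^7 .$$
Let $k$ be the least integer with $L_{k+1}\ge J$. We have $q_1=(\ln J)^{O(1/\delta)}$ and $q_{k_0+1}\ge q_1^{\ln J}\ge J$. Thus $1\le k\le k_0$ for large $J$, and $K\le q_1$.

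For large $J$ we also have $q_{i+1}\le q_i^{1+\delta/2}$. This gives $q_{i+1}\le q_i^2$ and, by telescoping, $q_{i+1}\le q_1L_i^{\delta/2}$. Hence
$$K^5L_i\,g(\tau L_i)\le Cq_1^5\tau^{-1}L_i^{-\delta}=q_1^{-2}L_i^{-\delta}\le q_{i+1}^{-2}.$$
Proposition 3.2 gives $\rho_J\ge1/(8Cq_1^8)$. In both (a) and (b), $L_k\le J$ for large $J$.

**(c)** Fix $3\le h\le J$ and $r>0$, and cut time into intervals of length $r$. Suppose some module $i\in\{2,\dots,h-1\}$ has no tick in an interval. Every sample that module $h$ processes during the interval was then in one of $B_i,\dots,B_{h-1}$ when the interval began. There are at most $hM$ such samples.

If there is no such module, bound the number of samples by the number of ticks of module $h$, which is independent of the other clocks. Since $N_J\le N_h$, Lemma 3.1 gives, for every protocol,
$$\rho_J\le hM/r+(1-G(r))^{h-2}.\tag{2}$$

Write $\Lambda=\Lambda(J^{1-\varepsilon})$. If $\Lambda=1$ there is nothing to prove. Otherwise choose $r$ with $rG(r)=\Lambda$ and $G(r)\ge J^{\varepsilon-1}$. The moment assumption gives $G(r)=O(r^{-\delta})$, so $\Lambda\le r\le J^{O(1)}$. Take
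$$h=2+\lceil\ln^2J/G(r)\rceil\le4\ln^2J/G(r)\le J .$$
Then (2) gives $\rho_J\le4M\ln^2J/\Lambda+e^{-\ln^2J}\le5M\ln^2J/\Lambda$. ∎

### A.4 Proof of Theorem 3.4

Let $\Gamma(r)=e^{-\lambda r}$ in case (a), and $\Gamma=G$ in case (b). Both functions are convex and nonincreasing. Put $\nu_j=\mathbb EN_j(T)/T$.

Condition on $\Pi_1,\dots,\Pi_j$ and on the randomness of the protocol. Because the protocol is unlocked, this fixes the history of $B_j$, and $\Pi_{j+1}$ keeps its law. For each sample $n$ processed by module $j$ up to time $T$, let $R_n\subset[0,T]$ be the set of times at which $B_j$ holds it. Then $\sum_n|R_n|\le MT$. Module $j+1$ misses the sample if it has no tick in $R_n$.

In case (a), the clock is a thinning of a Poisson process of rate $\lambda$. The sample is therefore missed with probability at least $\Gamma(|R_n|)$.

In case (b), $R_n$ is an interval. Given $\eta>0$, Lemma 3.1 provides $t_\eta$ such that the sample is missed with probability at least $\Gamma(|R_n|)-\eta$ unless $R_n$ begins before $t_\eta$. The expected number of these exceptions is bounded in $T$.

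The measure $\mathbb E\sum_n\delta_{|R_n|}$ has total mass $T\nu_j$ and first moment at most $MT$. In both cases, Jensen's inequality gives
$$\nu_{j+1}\le\nu_j\big(1-\Gamma(M/\nu_j)\big)+o(1)\qquad(T\to\infty).$$
Pass to a sequence of times along which every $\nu_j$ converges and $\nu_J\to\rho_J$. The limits lie in $[\rho_J,1]$, so
$$\rho_J\le\exp\big(-(J-1)\,\Gamma(M/\rho_J)\big).$$
This proves (b).

For (a), note that $\lambda\ge1$ because $\mathbb EX=1$. If $\rho_J\le1/\ln J$, the claim holds. Otherwise $e^{-\lambda M/\rho_J}\le\ln\ln J/(J-1)$, and taking logarithms proves it. ∎

### A.5 Proof of Proposition 3.5

**(a)** In Algorithm 1, let each name form its own group. In Algorithm 2, a module in stage $\ell$ serves name $n$ only in the frames $n+(k+1)\ell+[0,3L_k)$. Since alternate groups are unused, each module finishes one group before it begins the next.

Let $\mathcal B_j^t$ be the set of samples of the $t$-th used group that module $j$ processes. These sets are nested and depend only on the clocks. Module $j$ computes every copy of such a sample with its step-$t$ parameters. By induction on $j$, every copy therefore equals the activation in the synchronous forward pass at step $t$. The update averages the local gradients over $\mathcal B_j^t$, which is the synchronous update. The size bound follows from $L_k\le J$.

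**(b)** Let the lower modules be identity maps and the inputs constant. Let the labels be Bernoulli($p$), with $p$ uniform on $[0,1]$. A prediction $\theta$ has excess squared loss $(\theta-p)^2$. Given the clocks and the randomness of the protocol, module $J$ sees $N_J(T)$ independent labels. The expected posterior variance of $p$ after $N$ labels is $1/(6(N+2))$. Jensen's inequality completes the proof. ∎

### A.6 Proof of Theorem 4.1

The upper bound follows from Theorem 3.4(a) with $\lambda=1$ and from $\rho_J\le1$.

For the lower bound, fix $0<\delta<1$ and put
$$y=\max\Big\{\frac{(1+\delta)\ln J}M,\ \delta\Big\},\qquad\theta=(1-\delta)(1-e^{-y}),\qquad\eta=\frac\delta2(1-e^{-y}).$$
Run Algorithm 1 with $d=y/\theta$ and with $c$ defined by $e^{-\theta c}=\eta$. Then $1-\theta=e^{-\theta d}+2\eta$.

Let $nd+cj+Y_{n,j}$ be the time at which module $j$ increases its counter from $n$. By lack of memory,
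$$Y_{n,j}=\xi+\max\{0,\ Y_{n-1,j}-d,\ Y_{n,j-1}-c\},$$
where $\xi$ is exponential with mean 1 and independent of the maximum. Terms with a zero index are omitted. Bounding the exponential of a maximum by a sum gives, by induction on $n+j$,
$$\mathbb Ee^{\theta Y_{n,j}}\le\frac{1+(e^{-\theta d}+\eta)/\eta}{1-\theta}=\frac1\eta .$$

Sample $n$ is not overwritten in $B_j$ before time $(n+M)d+cj$. It is therefore lost at this link only if $Y_{n,j+1}\ge Md-c$. By Markov's inequality, the probability that it is lost anywhere is at most
$$J\eta^{-2}e^{-My}\le\eta^{-2}J^{-\delta}.$$
This tends to 0 uniformly in $M$, since $y\ge\delta$.

Let $\varphi(y)=(1-e^{-y})/y$. Samples are issued at rate
$$1/d=(1-\delta)\varphi(y)\ge(1-\delta)^2\varphi(\ln J/M),$$
and the $Y_{n,J}$ are tight. Letting $J\to\infty$ and then $\delta\to0$ gives the result. ∎

### A.7 Proof of Theorem 4.2

Extend the Poisson clocks to all of $\mathbb R$. The *parent* of a tick of module $j+1$ is the tick of module $j$ that wrote the entry it reads. After $M$ writes with no read in between, all read counts in a buffer are zero. Such runs occur infinitely often in both directions of time. So the parent map is a well-defined, translation-covariant function of $(\Pi_j,\Pi_{j+1})$, and it agrees after a finite time with that of the chain started at 0.

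Every tick has finitely many descendants. By the ergodic theorem, $\rho_J$ is the density of those ticks of $\Pi_1$ that have a descendant in $\Pi_J$. It is nonincreasing in $J$.

We use the fact that a simple random walk stays nonnegative for $2M$ steps with probability $p_M$ (Feller, Vol. I, Ch. III). We also use $1/(2\sqrt M)\le p_M\le\min\{1/2,1/\sqrt M\}$.

**Lower bound.** Consider an entry written at time $t$. Let $t'$ be the first time at which the reads in $(t,t']$ outnumber the writes. We claim:

$(\ast)$ If fewer than $M$ writes occur in $(t,t']$, the entry is read at time $t'$.

Indeed, each read in $(t,t')$ finds a newer unread entry and takes it. At time $t'$, ours is the newest unread entry.

The condition in $(\ast)$ fails exactly when writes minus reads stays nonnegative for $2M$ steps. This has probability $p_M$. Since $t'$ is a stopping time, the argument can be repeated independently at the next link. Hence $\rho_J\ge(1-p_M)^{J-1}\ge e^{-2J/\sqrt M}$.

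**Upper bound.** We show that, for an absolute constant $C_1$,
$$\rho_{J+3}\le\rho_J-p_M\exp(-C_1/\rho_J^2).\tag{3}$$

Let $\mathcal A\subset\Pi_4$ be the set of ticks that have a descendant in $\Pi_{J+3}$. It has density $\rho=\rho_J>0$ and is determined by $\Pi_4,\dots,\Pi_{J+3}$. The rate $\rho_{J+3}$ is the density of points of $\mathcal A$ that share their ancestor in $\Pi_1$ with no earlier point of $\mathcal A$.

For $x\in\mathcal A$, let $y$ be the next point of $\mathcal A$, and let $d$ be the number of ticks of $\Pi_4$ in $(x,y]$. Both $y-x$ and $d$ have average $1/\rho$ over $x\in\mathcal A$. Put $\beta=\rho/4$. Call $x$ *tame* if $y-x\le4/\rho$, $d\le4/\rho$, and $\Pi_4$ has no tick in $(x-\beta,x)$. Each condition fails on a set of density at most $\rho/4$. Tame points therefore have density at least $\rho/4$.

Condition on $\Pi_4,\dots,\Pi_{J+3}$ and fix a tame $x$. Put $m=\min(M,d+1)$ and $s=d\bmod M$. We prescribe the order of all ticks of modules 1, 2 and 3 in $(x-\beta,x)$ so that $x$ and $y$ acquire a common ancestor.

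*Module 3* ticks at $z_1<\dots<z_m$, and we also require that it has no tick in $[x,y]$. Module 4 reads these entries from newest to oldest, cycling if $m=M$. So the parent of $x$ is $z_m$, and the parent of $y$ is $z_{m-s}$. If $s=0$, we are done. Assume $s\ge1$.

*Module 2* ticks twice just before $z_{m-s}$, at times $v'<v$. It then ticks once just before each of $z_{m-s+1},\dots,z_{m-1}$. So $z_{m-s}$ reads $v$, and each intermediate tick reads the entry written just before it. Only $s\le M-1$ entries are newer than $v'$, so $z_m$ reads $v'$.

*Module 1* ticks once, just before $v'$, and $v'$ reads this entry. We further require that the $M-1$ newest entries of $B_1$ at time $x-\beta$ have all been read by then. At time $v$, every entry of $B_1$ has then been read at least once, and the newest exactly once. So $v$ and $v'$ have the same parent.

By $(\ast)$, the last requirement holds if, going backward from $x-\beta$, the writes to $B_1$ never outnumber the reads up to and including the $(M-1)$-th write. This is the event that a simple random walk stays nonnegative for $2(M-1)$ steps. Its probability is $p_{M-1}\ge p_M$, and it is independent of the ticks after $x-\beta$.

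The prescribed order has $h\le2d+3\le11/\rho$ ticks, and it occurs with probability $e^{-3\beta}\beta^h/h!$. Module 3 is silent on $[x,y]$ with probability at least $e^{-4/\rho}$. Multiplying these probabilities by the density $\rho/4$ of tame points proves (3).

Finally, sum (3) over the depths $1,4,7,\dots$ up to $J-3$ and use monotonicity:
$$1\ \ge\ \lfloor(J-1)/3\rfloor\;p_M\exp(-C_1/\rho_J^2).$$
Since $p_M\ge1/(2\sqrt M)$, this gives the upper bound when $J/\sqrt M$ exceeds a large constant. Otherwise the bound follows from $\rho_J\le1$. ∎
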